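# A $b$-Bit Adder Serves About $4^b$ Workers: Limits of Floatless SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

IntSGD trains a model using only integer additions in the network. It needs no error feedback, and its analysis gives a speed-up linear in the number of workers $n$. That analysis treats integers as unbounded, whereas a hardware adder wraps around modulo $2^b$. We determine how much of the speed-up survives when gradients may be encoded arbitrarily. With one word per coordinate and no private memory on the workers, the best speed-up is $\min\{n,4^b\}$ up to logarithmic factors. Memory restores the linear speed-up on smooth problems, but for fixed $b$ every method needs $n/\mathrm{polylog}(n)$ iterations to reach it. The lower bounds hold in every dimension, even for identical data and Gaussian noise. They follow from two new inequalities for the Fisher information of modular sums, and they cannot be obtained by counting bits.

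## 1 Introduction

The purpose of data-parallel training is to turn more devices into fewer iterations. For the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

averaging $n$ independent stochastic gradients divides their variance by $n$. When noise dominates, it divides the number of iterations by $n$ as well. A compression scheme should preserve this *linear speed-up*.

**IntSGD.** The switches used by Sapio et al. (2021) aggregate messages in the network, but their arithmetic is limited to integers. Mishchenko et al. (2022) designed IntSGD for this setting. Devices multiply their gradients by a common adaptive factor, round at random, and add the results. The method runs on a switch, needs no error feedback, and has the rate of SGD.

When successive steps have similar lengths, the IntSGD scaling makes a typical coordinate of the aggregate about $\sqrt{n/2}$. A $b$-bit word therefore overflows near $n=4^b$. This could be a defect of one particular encoding, since QSGD needs only $O(1)$ bits per coordinate for any $n$ when messages are gathered individually (Alistarh et al., 2017). We ask: *how many workers can a $b$-bit adder make use of, over all possible encodings?*

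**Earlier work.** Constructions for compressed aggregation include THC (Li et al., 2024), Global-QSGD (Xin et al., 2023) and modular quantization for secure aggregation (Bonawitz et al., 2019). The lower bounds we know do not answer the question.

- Information bounds (Barnes & Özgür, 2021; Chen et al., 2022; Kim, 2026) count the bits that are communicated. They permit a linear speed-up with $O(d)$ bits per iteration, whatever $n$ is. Streaming bounds for the coin problem (Braverman et al., 2020) show only a logarithmic cost in $n$.
- Azimi-Abarghouyi (2026) shows that exact recovery of a sum from prescribed digit sums needs a modulus of order $\sqrt n$. That result explicitly leaves out joint encodings and interaction.
- Blais et al. (2015) prove that a parity decision tree of depth $M$ on uniform signs satisfies $\mathbb E(\mathbb E[\sum_i x_i\mid\text{leaf}])^2\le 2M$. This is the closest antecedent of our inequalities. It corresponds to $b=1$ with one input bit per device. Applying it to $d$ coordinates separately loses a factor $d$, and the bound is then vacuous for $M\ge n$.

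### 1.1 Contributions

Throughout, $n\ge2$, and

$$t=\lceil\log_2(n+1)\rceil,\qquad \Lambda_b=\sum_{j=0}^b\binom tj .$$

**Table 1.** Upper bounds on the trace of the Fisher information per aggregated $b$-bit word. Each device holds one Gaussian sample with identity covariance. A linear speed-up with $d$ words requires order $n$.

| Bound | Arbitrary encoders | Interactive | Reference |
|---|---|---|---|
| $O(bn)$ | ✓ | ✓ | follows from Barnes & Özgür (2021) |
| $O(b\,4^b\log^2n)$ | ✓ | ✗ | Theorem 1 |
| $O(b\,\Lambda_b)$ | ✓ | ✓ | Theorem 2 |

• **Saturation.** Without private memory, the optimal speed-up is $\min\{n,4^b\}$ up to logarithmic factors. A multiscale version of IntSGD attains it.

• **Error feedback.** When $n$ is much larger than $4^b$, some private memory is necessary for a linear speed-up. Even with unlimited memory, words of $(\frac12-\epsilon)\log_2n$ bits delay the speed-up for polynomially many iterations in $n$.

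• **Dimension-free inequalities.** Theorem 1 is tight up to logarithmic factors for every modulus up to $\sqrt n$. Theorem 2 is tight up to a constant for XOR.

## 2 Wrap-Around Aggregation

### 2.1 Adder methods

Let $\mathbb Z_q$ be the integers modulo $q\ge2$. A $b$-bit adder has $q=2^b$. An *adder method* with $m$ words performs $K$ iterations of the following form.

1. Each device obtains one stochastic subgradient at a point of its choice.
2. The devices may broadcast $m$ bits in total, for example to agree on a scale. Bits are sent one at a time, and the public history determines each speaker.
3. Each device sends a vector in $\mathbb Z_q^m$, and the sum is broadcast.

The *public history* consists of a shared random seed and everything broadcast so far. The output $\hat x$ is a function of it. Encoders are arbitrary measurable maps, so they may be biased, differ between devices and mix coordinates.

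The method is *stateless* if each device acts only on the public history and on its gradient and private coins from the current iteration. After its uncompressed first step, $b$-bit IntSGD is stateless with $m=d$, because the model, the momentum and the scaling factor are public. This includes implementations that clip to prevent overflow. Error feedback (Karimireddy et al., 2019) and IntDIANA are not stateless.

### 2.2 Information in a sum

Let $\omega_1,\dots,\omega_n$ be the independent private data of the devices. Suppose that $\xi_i\sim\mathcal N(0,I_d)$ is a function of $\omega_i$. For a finite-valued observation $W$, define

$$T=\sum_{i=1}^n\xi_i,\qquad J(W)=\mathbb E\big\|\mathbb E[T\mid W]\big\|^2\le nd .$$

This is the trace of the Fisher information in $W$ about a common shift of the $\xi_i$. Entropy $H$ and mutual information $I$ are in nats.

**Lemma 1** (Barnes & Özgür, 2021). *We have $\mathbb E\|\mathbb E[\xi_i\mid W]\|^2\le2I(\omega_i;W)$ for every $i$, and $\sum_iI(\omega_i;W)\le H(W)$.*

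By Cauchy–Schwarz, $J(W)\le2nH(W)$, which is the first row of Table 1.

## 3 Analysis of Adder Methods

**Challenges in the analysis.** When messages are broadcast individually, the devices remain independent given the transcript, and $J$ splits into one term per device. Conditioning on a sum destroys this independence. The resulting cross terms are the reason that addition is useful at all. We bound them through the identity $qy=0$ in $\mathbb Z_q^m$, which lets us compute the influence of one device from a statistic that reveals little about that device.

### 3.1 One-round analysis: generic result

**Theorem 1.** *Let $\Pi$ be finite-valued, and let $\omega_1,\dots,\omega_n$ be conditionally independent given $\Pi$. Let $Y_i\in\mathbb Z_q^m$ be any function of $(\omega_i,\Pi)$, and let $S=\sum_iY_i$. Then*

$$J(\Pi,S)\le24\,q^2t^2\,m\ln q+5H(\Pi).$$

Here $\Pi$ accounts for the bits broadcast before the addition. The factor $q^2$ and one logarithm are unavoidable.

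**Proposition 1.** *If $m\le d$ and $n\ge q^2$, some encoders achieve $J(S)\ge c\,q^2m\ln(16n/q^2)$, where $c>0$ is an absolute constant.*

### 3.2 Interactive analysis: generic result

Devices with memory can send messages about the same samples over many rounds. The next theorem covers this case.

**Theorem 2.** *Let $q=2^b$. Suppose that $M$ words are aggregated one after another, and that each word of device $i$ is any function of $\omega_i$ and the earlier sums. Then the sequence $\Pi$ of all sums satisfies*

$$J(\Pi)\le15\,b\,\Lambda_b\,M .$$

For $b=1$, this is $O(M\log n)$ and matches Proposition 1. Interaction therefore improves the best information per XOR by at most a constant factor.

### 3.3 Explicit complexity results

**Assumption 1.** Each $f_i$ is convex and $G$-Lipschitz, and $f$ has a minimizer with $\|x^*\|\le R$. Given the past, the stochastic subgradients are unbiased, independent across devices, and have variance at most $\sigma^2$. Here $G,R,\sigma>0$.

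**Theorem 3.** *Let $q=2^b$. For every adder method and every $d$, some problem satisfying Assumption 1 has*

$$\mathbb E[f(\hat x)-f(x^*)]\ge\frac R{22}\min\Big\{\frac G2,\ \frac{\sigma}{\sqrt{n_{\rm eff}K}}\Big\},$$

*where*

*(i) $n_{\rm eff}=\min\{n,\ 18\,b\,4^bt^2\,m/d\}$ if the method is stateless;*

*(ii) $n_{\rm eff}=\min\{n,\ 30\,b\,\Lambda_bK\,m/d\}$ in general.*

*In this problem $f_1=\dots=f_n$, the noise is Gaussian, and $\nabla f$ is Lipschitz with constant at most $\sigma/(R\sqrt{n_{\rm eff}K})$.*

To isolate the speed-up, take $G=\sigma/\sqrt n$. Then SGD and IntSGD with unbounded integers have error $O(\sigma R/\sqrt{nK})$ for every $K$.

**Corollary 1.** *Let $m=d$ and $G=\sigma/\sqrt n$, and fix $C>0$. Suppose that a $b$-bit adder method guarantees error $C\sigma R/\sqrt{nK}$ for some $K>(44C)^2$.*

*(i) If it is stateless, then $b\ge\frac12\log_2n-\frac32\log_2t-O(1)$.*

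*(ii) In any case, $K=\Omega(n/(b\Lambda_b))$. For fixed $b$, this is $\Omega(n/\log^bn)$. For $b\le\beta\log_2n$ with $\beta<\frac12$, it is $\Omega(n^{1-h_2(\beta)}/\log n)$, where $h_2$ is the binary entropy in bits.*

## 4 Design of a Matching Method

### 4.1 Multiscale rounding

Let $\mathrm{Int}(y)$ be the randomized rounding used by IntSGD. It equals $\lfloor y\rfloor+1$ with probability $y-\lfloor y\rfloor$ and $\lfloor y\rfloor$ otherwise. All roundings are independent.

The rounding errors of $\nu$ devices add up to about $\sqrt\nu$, so nearly $q^2$ devices can share a word. To undo wrap-around, they send the same coordinate at geometrically spaced scales. This combines modular decoding (Bonawitz et al., 2019; Lu & De Sa, 2020) with standard multiscale phase unwrapping. Set

$$\ell=\big\lceil\log_2\big(4Kmn(1+G/\sigma)\big)\big\rceil,\qquad \alpha=\frac{\sqrt d}\sigma,$$

$$\nu=\min\Big\{n,\max\Big\{1,\Big\lfloor\frac{q^2}{64\ell}\Big\rfloor\Big\}\Big\},\qquad u=\Big\lfloor\frac m{\ell+2}\Big\rfloor .$$

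**Algorithm 1 (Multiscale IntSGD).** Start at $x^0=0$ and divide the message into $u$ blocks of $\ell+2$ words. Unused words are zero. For $k=0,\dots,K-1$:

1. Each device computes $g_i^k$ at $x^k$.
2. For each block $w$, use the shared seed to draw a coordinate $j_w$ and a set $D_w$ of $\nu$ devices, uniformly and independently.
3. If $\nu\ge2$, each $i\in D_w$ sends $\mathrm{Int}(2^{-p}\alpha g^k_{i,j_w})\bmod q$ in word $p$ of the block, for $p=0,\dots,\ell$. To decode, put $\hat Z^w_{\ell+1}=0$. For $p=\ell,\dots,0$, let $\hat Z^w_p$ be the integer nearest to $2\hat Z^w_{p+1}$ that is congruent to the sum in word $p$.
4. If $\nu=1$, the chosen device instead sends $\mathrm{Int}(\alpha g^k_{i,j_w})$ in two's complement, one bit per word. Call the decoded integer $\hat Z_0^w$.
5. Set $\tilde g^k=\frac d{u\alpha\nu}\sum_w\hat Z_0^we_{j_w}$. Let $x^{k+1}$ be the projection of $x^k-\eta\tilde g^k$ onto the ball of radius $R$.

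Return $\hat x=\frac1K\sum_{k<K}x^k$.

**Theorem 4.** *Let Assumption 1 hold, $q\ge2$ and $m\ge\ell+2$. Put*

$$\rho=1+\frac{\ell d}m,\qquad \Sigma^2=\sigma^2\Big(\frac\rho n+\frac{\ell^2d}{q^2m}\Big).$$

*Algorithm 1 is stateless, and with a suitable constant stepsize,*

$$\mathbb E[f(\hat x)-f(x^*)]=O\Big(\frac{\sqrt\rho\,GR}{\sqrt K}+\frac{\Sigma R}{\sqrt K}\Big).$$

*If $f_1=\dots=f_n$ is $L$-smooth, the first term can be replaced by $\rho LR^2/K$.*

Below, a tilde hides powers of $\ell$.

**Corollary 2.** *Let $q=2^b$ and $m=d\ge\ell+2$.*

*(i) If $G=\sigma/\sqrt n$ and $K\ge n/4^b$, the minimax error of stateless methods is*

$$\tilde\Theta\Big(\frac{\sigma R}{\sqrt{\min\{n,4^b\}\,K}}\Big).$$

*For identical $L$-smooth functions, the same holds for any $G$ and all sufficiently large $K$.*

*(ii) Let $\tau=\lceil n/4^b\rceil$ and $K\ge2\tau$. For identical $L$-smooth functions, a method with one private gradient accumulator per device has error $\tilde O\big(\tau LR^2/K+\sigma R/\sqrt{nK}\big)$.*

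### 4.2 Compression efficiency

The loss of speed-up comes from the modulus and not from the length of the message. If the same $bd$ bits are regrouped into words of $\lceil\frac12\log_2n\rceil$ bits, Theorem 4 gives a speed-up of $\tilde\Omega(n)$ for large $d$. So no argument that depends only on message length can prove Theorem 3.

Narrow words also suffice when their moduli are coprime. By the Chinese remainder theorem, a byte that wraps at $256$ and a byte that wraps at $255$ act as one word modulo $65280$. Theorem 1 shows that no encoding obtains a comparable gain from equal moduli.

## 5 Conclusion

A $b$-bit adder, the absence of error feedback, and a linear speed-up are compatible up to about $4^b$ workers and no further. The point at which IntSGD starts to overflow is thus a limit for all encodings, up to logarithmic factors.

The constants are too large to give numerical predictions for 8-bit hardware. Reductions that saturate or requantize partial sums are outside the model. For methods with memory and growing $b$, we do not know whether $\Lambda_b$ can be replaced by $4^b\,\mathrm{polylog}(n)$.

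# Appendix

## A Proofs of the Information Inequalities

For $A\subseteq[n]$, write $\omega_A=(\omega_j)_{j\in A}$, $T_A=\sum_{j\in A}\xi_j$ and $S_A=\sum_{j\in A}Y_j$. Let $\mathbf A_p$ contain each device independently with probability $p$. All random sets and labels below are independent of the data.

For a real set function $\phi$, put $\bar\phi(p)=\mathbb E\phi(\mathbf A_p)$. Differentiating this polynomial gives

$$\bar\phi'(p)=\sum_i\mathbb E[\phi(\mathbf A_p\cup i)-\phi(\mathbf A_p\setminus i)],\tag{2}$$

and hence

$$(1-p)\bar\phi'(p)=\mathbb E\sum_{i\notin\mathbf A_p}[\phi(\mathbf A_p\cup i)-\phi(\mathbf A_p)].\tag{3}$$

### A.1 Proof of Lemma 1

Let $\mu$ be the law of $\xi_i$ given $W=w$, and let $y$ be its mean. The variational formula for relative entropy gives

$$\mathrm{KL}(\mu\,\|\,\mathcal N(0,I_d))\ge\langle y,y\rangle-\ln\mathbb Ee^{\langle y,\xi_i\rangle}=\tfrac12\|y\|^2 .$$

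Average over $w$ and use $I(\xi_i;W)\le I(\omega_i;W)$. For the second claim, independence and the chain rule give $\sum_iI(\omega_i;W)\le I(\omega_{[n]};W)\le H(W)$. ∎

### A.2 Proof of Theorem 1

Put $F=\mathbb E[T\mid\Pi,S]-\mathbb E[T\mid\Pi]$ and $V=\mathbb E\|F\|^2$. Then

$$J(\Pi,S)=J(\Pi)+V,\qquad V=\sum_i\mathbb E\langle\xi_i,F\rangle.\tag{4}$$

For $i\ne j$, conditional independence gives $\mathbb E\langle\mathbb E[\xi_i\mid\Pi],\mathbb E[\xi_j\mid\Pi]\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0$. So $J(\Pi)\le2H(\Pi)$ by Lemma 1, and it remains to bound $V$.

Conditionally on $\Pi$, take the Hoeffding decomposition $F=\sum_AF_A$. Its terms are orthogonal, $F_\varnothing=0$, and

$$\gamma(B):=\mathbb E[F\mid\Pi,\omega_B]=\sum_{A\subseteq B}F_A .$$

Moreover, $\mathbb E\langle\xi_i,F_A\rangle=0$ unless $A=\{i\}$.

The vector $F$ is a function of $(\Pi,S_B+S_{B^c})$, and $S_{B^c}$ is independent of $\omega_B$ given $\Pi$. Therefore $\gamma(B)$ is a function of $(\Pi,S_B)$.

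**Step 1: a statistic for device $i$.** Let $r=qt$. Independently place each $j\ne i$ in at most one of the batches $B_1,\dots,B_r$, choosing each batch with probability $p_0=1/(8r)$. Write $B_Q=\bigcup_{l\in Q}B_l$ for $Q\subseteq[r]$, and define

$$U^i=(S_{B_1}+Y_i,\ \dots,\ S_{B_r}+Y_i).$$

If $q$ divides $|Q|$, the copies of $Y_i$ cancel, and $\sum_{l\in Q}U^i_l=S_{B_Q}$. Thus, for fixed batches, $(\Pi,U^i)$ determines every $\gamma(B_l\cup i)$ and every $\gamma(B_Q)$ with $|Q|$ divisible by $q$.

We now interpolate from the sizes $|Q|=0,q,\dots,tq$ to the size $1$. The Lagrange weights

$$w_k=\prod_{0\le j\le t,\ j\ne k}\frac{1/q-j}{k-j}$$

satisfy $\sum_{k=0}^tw_kP(kq)=P(1)$ for every polynomial $P$ of degree at most $t$. The product of the numerators is at most $t!$ in absolute value. Hence $|w_k|\le\binom tk$ and $\sum_k|w_k|\le2^t$. Define

$$\Psi_i=\frac1r\sum_{l=1}^r\gamma(B_l\cup i)-\sum_{k=0}^tw_k\binom r{kq}^{-1}\sum_{|Q|=kq}\gamma(B_Q).$$

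For fixed batches, this is a function of $(\Pi,U^i)$.

**Step 2: its second moment.** Write $\Psi_i=\sum_{A\neq\varnothing}c_AF_A$. The coefficient $c_A$ depends only on the batches. It vanishes unless $A\setminus i\subseteq B_{[r]}$, which has probability $8^{-|A\setminus i|}$. On that event there are two cases.

- If $i\in A$, then $0\le c_A\le1$. In particular, $c_{\{i\}}=1$.
- If $i\notin A$ and $A$ meets exactly $a$ batches, then $c_A=P_a(1)-\sum_kw_kP_a(kq)$. Here $P_a(z)=\binom za/\binom ra$ is the probability that a uniform $z$-subset of $[r]$ contains $a$ prescribed elements. This polynomial has degree $a\le|A|$, so $c_A=0$ when $|A|\le t$. In all cases, $|c_A|\le1+2^t\le2^{t+1}$.

By orthogonality, after averaging over the batches,

$$\mathbb E\|\Psi_i\|^2\le\sum_{A\ni i}8^{1-|A|}\,\mathbb E\|F_A\|^2+4^{t+1}8^{-(t+1)}V .$$

Since $|A|\,8^{1-|A|}\le1$ and $2^t\ge n$, it follows that

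$$\sum_i\mathbb E\|\Psi_i\|^2\le\tfrac32V.\tag{5}$$

**Step 3: its information about device $i$.** Let $h(A)=H(S_A\mid\Pi)$. For $i\notin A$,

$$h(A\cup i)-h(A)=I(Y_i;S_A+Y_i\mid\Pi).$$

By data processing, this is nonincreasing in $A$, as in Kaimanovich & Vershik (1983). By (2), $\bar h$ is concave. Hence $p_0\bar h'(p_0)\le\bar h(p_0)\le m\ln q$.

For fixed batches, the entries of $U^i$ are independent given $(\Pi,\omega_i)$. Subadditivity of entropy gives

$$I(\omega_i;U^i\mid\Pi)=H(U^i\mid\Pi)-\sum_lh(B_l)\le\sum_l[h(B_l\cup i)-h(B_l)].$$

Each $B_l$ is distributed as $\mathbf A_{p_0}\setminus i$. Average over the batches and sum over $i$. By (2) and Lemma 1,

$$\sum_i\mathbb E\,I(\omega_i;\Pi,U^i)\le H(\Pi)+r\bar h'(p_0)\le H(\Pi)+8r^2m\ln q.\tag{6}$$

**Step 4: conclusion.** For fixed batches, $c_{\{i\}}=1$ implies

$$\mathbb E\langle\xi_i,F\rangle=\mathbb E\langle\xi_i,\Psi_i\rangle=\mathbb E\big\langle\mathbb E[\xi_i\mid\Pi,U^i],\Psi_i\big\rangle .$$

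Average over the batches and sum over $i$. Cauchy–Schwarz, Lemma 1 and (4)–(6) give

$$V^2\le2\big(H(\Pi)+8r^2m\ln q\big)\cdot\tfrac32V .$$

So $V\le3H(\Pi)+24q^2t^2m\ln q$. Adding $J(\Pi)\le2H(\Pi)$ finishes the proof. ∎

### A.3 Proof of Proposition 1

Let $\zeta=\exp(2\pi\sqrt{-1}/q)$ and $\kappa=|\zeta-1|\in[4/q,2\pi/q]$. Put $p=1/(n\kappa^2)$, so that $p\le q^2/(16n)\le1/16$. Choose $z$ with $\mathbb P(\mathcal N(0,1)>z)=p$, and let $Y_{i,j}=\mathbf 1\{\xi_{i,j}>z\}$ for $j\le m$.

With $\varphi$ the standard normal density, independence gives

$$\mathbb E\Big[\zeta^{\sum_iY_{i,j}}\sum_i\xi_{i,j}\Big]=n(\zeta-1)\varphi(z)\big(1+p(\zeta-1)\big)^{n-1}.$$

We have $|1+p(\zeta-1)|^2=1-p(1-p)\kappa^2\ge1-1/n$ and $\varphi(z)\ge zp$. The squared modulus of the expectation is therefore at least $z^2/(e\kappa^2)$. By Cauchy–Schwarz, coordinate $j$ contributes at least this much to $J(S)$. Finally, the Gaussian tail bound gives $z^2\ge c'\ln(1/p)$ for $p\le1/16$, with an absolute constant $c'>0$. ∎

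### A.4 Proof of Theorem 2

Let $Y_i\in\mathbb Z_q^M$ list the words sent by device $i$, so that $\Pi=\sum_iY_i$. In this proof, define

$$\gamma(A)=\mathbb E[T_{A^c}\mid\Pi,\omega_A],\qquad v(A)=\mathbb E\|\gamma(A)\|^2 .$$

Then $J(\Pi)=\bar v(0)$.

**Step 1: $\gamma(A)$ is a function of $(\Pi,S_A)$.** For $\pi\in\mathbb Z_q^M$, let $y_i^\pi(\omega_i)$ be the words that device $i$ would send if it were told that the successive sums are $\pi$. Induction on the words shows that

$$\{\Pi=\pi\}=\Big\{\sum_iy_i^\pi(\omega_i)=\pi\Big\},$$

and that $Y_i=y_i^\pi(\omega_i)$ on this event. Given $\Pi=\pi$ and $\omega_A$, the law of $\omega_{A^c}$ is therefore its original law conditioned on $\sum_{j\notin A}y_j^\pi(\omega_j)=\pi-S_A$. This law depends only on $(\pi,S_A)$.

**Step 2: two identities.** For $i\notin A$, let $\delta_i(A)=\gamma(A)-\gamma(A\cup i)$. For $i\in A$, let $\delta_i(A)=0$.

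Suppose $i\notin A$. Both $\xi_i$ and $\gamma(A)$ are functions of $(\Pi,\omega_{A\cup i})$, so

$$\mathbb E\langle\xi_i,\gamma(A\cup i)\rangle=\mathbb E\langle\xi_i,T_{A^c}-\xi_i\rangle=0,$$

$$\mathbb E\langle\gamma(A),\gamma(A\cup i)\rangle=v(A)-\mathbb E\langle\xi_i,\gamma(A)\rangle .$$

The second equation gives

$$\mathbb E\|\delta_i(A)\|^2=v(A\cup i)-v(A)+2\,\mathbb E\langle\xi_i,\gamma(A)\rangle .$$

Also, $\sum_{i\notin A}\mathbb E\langle\xi_i,\gamma(A)\rangle=v(A)$. Summing over $i$, averaging over $A=\mathbf A_p$ and using (3), we obtain

$$\mathbb E\sum_i\langle\xi_i,\delta_i(\mathbf A_p)\rangle=\bar v(p),\qquad \mathbb E\sum_i\|\delta_i(\mathbf A_p)\|^2=2\bar v(p)+(1-p)\bar v'(p).\tag{7}$$

The last expression is nonnegative, so $\bar v(p)/(1-p)^2$ is nondecreasing on $[0,1)$. In particular,

$$J(\Pi)\le4\bar v(1/2).\tag{8}$$

From now on, let $p$ maximize $\bar v$ on $[\frac12,1]$. Then $(1-p)\bar v'(p)\le0$, including at either endpoint.

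**Step 3: many subset sums from few.** We use the pairwise independent sampling associated with the theorem of Goldreich & Levin (1989). Draw a set $P$ distributed as $\mathbf A_{2p-1}$. Independently, give every device a uniform label $\lambda_j\subseteq[t]$. For each of the $N=2^t-1\ge n$ nonempty sets $a\subseteq[t]$, put

$$A_a=P\cup\{j:\ |a\cap\lambda_j|\text{ is odd}\}.$$

Each $A_a$ is distributed as $\mathbf A_p$. Given $P$, these sets are pairwise independent, because distinct nonzero vectors over $\mathbb F_2$ are linearly independent.

Expanding $(1-2)^{|a\cap\lambda|}$ gives the integer identity

$$\mathbf 1\{|a\cap\lambda|\text{ is odd}\}=\sum_{\varnothing\ne Q\subseteq a\cap\lambda}(-2)^{|Q|-1}.$$

The terms with $|Q|>b$ vanish modulo $2^b$. Consequently,

$$S_{A_a}=S_P+\sum_{Q\subseteq a,\ 1\le|Q|\le b}(-2)^{|Q|-1}W_Q,\qquad W_Q=\sum_{j\notin P:\ \lambda_j\supseteq Q}Y_j .$$

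Fix $P$ and the labels. By Step 1, all $N$ vectors $\gamma(A_a)$ are functions of

$$W=\big(\Pi,\ S_P,\ (W_Q)_{1\le|Q|\le b}\big).$$

This tuple consists of $\Lambda_b+1$ elements of $\mathbb Z_q^M$. By Lemma 1,

$$\sum_i\mathbb E\|\mathbb E[\xi_i\mid W]\|^2\le2H_0,\qquad H_0=(\Lambda_b+1)Mb\ln2.\tag{9}$$

**Step 4: conclusion.** For $i\notin P$, define

$$\Psi_i=\frac1N\sum_{a\ne\varnothing}(-1)^{\mathbf 1\{i\in A_a\}}\gamma(A_a).$$

Condition on the data and $P$, and write $\mathbb E_\lambda$ for expectation over the labels. Device $i$ belongs to $A_a$ with probability $\frac12$, independently of the other devices. Each summand therefore has mean $\mu_i=\mathbb E_\lambda\delta_i(A_a)$.

Since $\delta_i(A_a)=0$ when $i\in A_a$, Cauchy–Schwarz gives $\|\mu_i\|^2\le\frac12\mathbb E_\lambda\|\delta_i(A_a)\|^2$. Pairwise independence gives

$$\mathbb E_\lambda\|\Psi_i\|^2\le\|\mu_i\|^2+\frac1N\mathbb E_\lambda\|\gamma(A_a)\|^2 .$$

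Now take full expectations. By (7) and the choice of $p$,

$$\mathbb E\sum_{i\notin P}\langle\xi_i,\Psi_i\rangle=\bar v(p),\qquad \mathbb E\sum_{i\notin P}\|\Psi_i\|^2\le\bar v(p)+\frac nN\bar v(p)\le2\bar v(p).$$

For fixed $P$ and labels, $\Psi_i$ is a function of $W$. We may thus replace $\xi_i$ by $\mathbb E[\xi_i\mid W]$ in the first equation. Cauchy–Schwarz and (9) yield $\bar v(p)^2\le2H_0\cdot2\bar v(p)$, so $\bar v(1/2)\le\bar v(p)\le4H_0$.

By (8) and $\Lambda_b\ge3$,

$$J(\Pi)\le16H_0\le\tfrac{64\ln2}3\,b\Lambda_bM\le15\,b\Lambda_bM.\qquad∎$$

## B Proofs of the Complexity Results

### B.1 Proof of Theorem 3

We use the van Trees inequality (Gill & Levit, 1995) in the form applied by Barnes et al. (2020). Suppose that a finite-valued observation has positive probabilities that are smooth in $\theta$, with Fisher information matrix $\mathcal I(\theta)$. Draw $\theta$ from the density $\prod_j\beta^{-1}\cos^2(\pi\theta_j/(2\beta))$ on $[-\beta,\beta]^d$. Then every estimator satisfies

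$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\sup_\theta\operatorname{tr}\mathcal I(\theta)+\pi^2d/\beta^2}.\tag{10}$$

**The problem.** Let $a=\min\{G/2,\sigma/\sqrt{n_{\rm eff}K}\}$ and $\beta=a/\sqrt d$, so that $\|\theta\|\le a$. Define

$$\psi(x)=\max_{\|y\|\le a}\Big\{\langle y,x\rangle-\frac R{2a}\|y\|^2\Big\},\qquad f_i(x)=\psi(x)-\langle\theta,x\rangle .$$

The gradient $\nabla\psi(x)$ is the projection of $ax/R$ onto the ball of radius $a$. So $f$ is convex, $2a$-Lipschitz and $(a/R)$-smooth, with a minimizer $x^*=R\theta/a$. Smoothness gives

$$f(x)-f(x^*)\ge\frac R{2a}\|\nabla\psi(x)-\theta\|^2.\tag{11}$$

A query at $x$ returns $\nabla\psi(x)-X_i^k$. Here $X_i^k=\theta+s\xi_i^k$, where $s^2=\sigma^2/d$ and the $\xi_i^k$ are independent standard Gaussian vectors. Assumption 1 holds.

**Its Fisher information.** Fix the shared seed. The full transcript $\Pi$ is a finite-valued function of the $X_i^k$ and the private coins. Its probabilities are smooth in $\theta$, and its support does not depend on $\theta$. Differentiating the Gaussian density shows that its score is $s^{-1}\mathbb E[\sum_{i,k}\xi_i^k\mid\Pi]$. We claim that

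$$\operatorname{tr}\mathcal I(\theta)\le Kd\,n_{\rm eff}/s^2.\tag{12}$$

In case (i), fix $\theta$ and the history before iteration $k$. Let $\omega_i$ consist of $\xi_i^k$ and the current coins of device $i$. These variables are independent of the history.

Each value of the bits broadcast in this iteration defines a product event in the $\omega_i$, so conditioning on the bits preserves independence. By Theorem 1, the conditional Fisher information of the iteration has trace at most

$$s^{-2}\min\{nd,\ 24\cdot4^bt^2mb\ln2+5m\ln2\}\le d\,n_{\rm eff}/s^2 .$$

The chain rule for Fisher information gives (12).

In case (ii), let $\omega_i$ consist of all noise vectors and coins of device $i$, and put $\xi_i=K^{-1/2}\sum_k\xi_i^k$. A broadcast bit can be simulated by a word in which all other devices send zero. Theorem 2 therefore applies with $M=2Km$. Since $\operatorname{tr}\mathcal I(\theta)=KJ(\Pi)/s^2$ and $J(\Pi)\le nd$, we again get (12).

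**Conclusion.** The right side of (12) is at most $d^2/a^2$. Apply (10) to $\hat\theta=\nabla\psi(\hat x)$, average over the seed, and use (11). The optimization error, averaged over $\theta$, is at least

$$\frac R{2a}\cdot\frac{a^2}{1+\pi^2}\ge\frac{aR}{22}.$$

Some $\theta$ has error at least this large. ∎

### B.2 Proof of Corollary 1

The condition on $K$ makes the guaranteed error smaller than $GR/44$. Theorem 3 then forces $n_{\rm eff}\ge n/(22C)^2$.

For (i), we may assume $b\le t$, in which case $18\cdot4^bt^3\ge n/(22C)^2$. For (ii), we get $30b\Lambda_bK\ge n/(22C)^2$. The two special cases follow from $\Lambda_b\le(t+1)^b$ and from $\Lambda_b\le2^{t\,h_2(b/t)}$ for $b\le t/2$. ∎

### B.3 Proof of Theorem 4

For a block with coordinate $j$ and device set $D$, write

$$z=\alpha\sum_{i\in D}g^k_{i,j},\qquad Z_p=\sum_{i\in D}\mathrm{Int}(2^{-p}\alpha g^k_{i,j}).$$

We first analyze an ideal run that uses the true integer $Z_0$ in place of $\hat Z_0$.

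**The ideal run.** Let $\mathbb E_k$ denote expectation given the past, and let $G_k=\max_i\|\mathbb E_kg_i^k\|\le G$. The group average $g_D=\nu^{-1}\sum_{i\in D}g_i^k$ satisfies $\mathbb E_k\|g_D\|^2\le G_k^2+\sigma^2/\nu$.

Given the gradients, $\tilde g^k$ is an average of $u$ independent vectors, each with mean $\frac1n\sum_ig_i^k$. Each rounding has variance at most $\frac14$. Thus $\mathbb E_k\tilde g^k\in\partial f(x^k)$, and

$$\mathbb E_k\|\tilde g^k\|^2\le G_k^2+\frac{\sigma^2}n+\frac du\Big(G_k^2+\frac{\sigma^2}\nu+\frac d{4\alpha^2\nu}\Big)\le C_0(\rho G_k^2+\Sigma^2)$$

for an absolute constant $C_0$. The last step uses $u\ge m/(4\ell)$ and $1/\nu\le1/n+128\ell/q^2$.

Let $\Delta_k=f(x^k)-f(x^*)$. Convexity and nonexpansiveness of the projection give

$$\mathbb E_k\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\eta\Delta_k+C_0\eta^2(\rho G_k^2+\Sigma^2).$$

Summing over $k$ bounds the expected error of $\hat x$ by $R^2/(2\eta K)+C_0\eta(\rho G^2+\Sigma^2)/2$. Optimizing $\eta$ gives the first rate.

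In the smooth identical case, $G_k^2\le2L\Delta_k$. For $\eta\le1/(2C_0\rho L)$, the error is then at most $R^2/(\eta K)+C_0\eta\Sigma^2$. Optimizing over this range gives the second rate.

**Decoding.** Along the ideal run, $\mathbb Ez^2\le n^2(1+G^2/\sigma^2)$. By Markov's inequality and the definition of $\ell$,

$$\mathbb P(|z|>2^\ell)\le\frac1{16K^2m^2}.$$

If $\nu=1$ and $|z|\le2^\ell$, the integer fits in $\ell+2$ bits and is decoded correctly.

If $\nu\ge2$, then $q^2\ge64\ell\nu$, and Hoeffding's inequality gives

$$\mathbb P(|Z_p-2^{-p}z|>q/8)\le2e^{-q^2/(32\nu)}\le2e^{-2\ell}\le\frac1{8K^2m^2}.$$

Outside these events, $|Z_\ell|\le1+q/8<q/2$, and $|Z_p-2Z_{p+1}|\le3q/8<q/2$ for $p<\ell$. Downward induction then gives $\hat Z_p=Z_p$ for every $p$.

There are at most $Km$ blocks and $Km$ words in total. With the same randomness, the actual and ideal runs therefore coincide with probability at least $1-1/K$. Otherwise the error is at most $2GR$, and at most $2LR^2$ in the smooth case. This contribution is absorbed by the stated rates. ∎

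### B.4 Proof of Corollary 2

(i) Put $n_*=\min\{n,4^b\}$. In Theorem 3(i), we have $n_*\le n_{\rm eff}\le18t^3n_*$. In Theorem 4, we have $\rho=O(\ell)$ and $\Sigma=O(\ell\sigma/\sqrt{n_*})$.

If $G=\sigma/\sqrt n$ and $K\ge n/4^b$, then $\sigma/\sqrt{n_{\rm eff}K}\le G\le\sigma/\sqrt{n_*}$, so the two bounds match up to powers of $\ell$. For general $G,L>0$ and large $K$, the problem in Theorem 3 is $L$-smooth and the minimum is attained by its second term. The term $\rho LR^2/K$ in Theorem 4 is then of lower order.

(ii) Divide time into phases of $2\tau$ iterations. In the first half of a phase, each device averages $\tau$ stochastic gradients at the current point. In the second half, the devices use the available $\tau d$ words to perform one step of Algorithm 1 on these averages.

Apply Theorem 4 with $\lfloor K/(2\tau)\rfloor$ steps, variance $\sigma^2/\tau$ and $\tau d$ words. Since $4^b\tau\ge n$, we have $\Sigma^2=\tilde O(\sigma^2/(\tau n))$, which gives the claimed rate. ∎
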